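# Tight Tradeoff between Examples and Kernel Evaluations for Margin-Separable Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Passive-Aggressive learners for $K$ classes score every class on every example in order to choose the classes to update, so their training cost is quadratic in $K$. We determine how much of this cost is necessary when the data are i.i.d., separable with margin $1/B$, and accessed only through kernel evaluations. A learner that finishes comparing training examples before it sees the test input needs $\Omega(K^2)$ examples plus evaluations, even at constant margin. We break this barrier by training only a random subset of the classes in advance, which we call *anchors*. Given $n$ examples, where $n$ is at least a threshold of order $\tilde O(K)$, our algorithm reaches expected error $\varepsilon$ with $\tilde O(K^3/n)$ evaluations for training and $\tilde O(K)$ per prediction. Here $\tilde O$ hides factors polynomial in $B$, $1/\varepsilon$ and $\log K$. We also prove that, up to such factors, no learner has a better tradeoff for $n\le K^2$. Among learners with polynomial dependence on $B$, the optimal exponent of $K$ in the total cost is therefore $3/2$.

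## 1 Introduction

A multiclass linear classifier keeps one weight vector for each of $K$ classes and returns the class with the highest score. Online learners such as the perceptron and the Passive-Aggressive (PA) algorithms [2, 3] are popular ways to train it because they are cheap. Their cost nevertheless grows quickly with $K$. The number of examples they need is linear in $K$, and each example is scored against all $K$ classes.

The Support Class PA (SPA) algorithm of Matsushima et al. [1] shows what these scores are for. It finds the exact set of classes that an example forces the learner to update, and its authors conclude that this choice has to take the scores of all classes into account. Methods for very large $K$, such as negative sampling, inspect only a few classes per example. This raises the question of how many comparisons an accurate learner really needs.

We answer it for i.i.d. data that are separable with margin $1/B$, in the model where a learner pays for each example and each inner product (kernel evaluation). Throughout, $\tilde O$ hides factors polynomial in $B$, $\log K$ and the inverse of the target error. Our contributions are as follows.

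- We show that the quadratic cost is unavoidable for *eager* learners, which at test time only compare the test input with training inputs. They need $\Omega(K^2)$ examples plus evaluations to reach error below $1/5$, already for $B=3$. This covers the kernel forms of SPA, the multiclass SVM and negative sampling.

- We propose the Anchor Class algorithm, which is not eager. With $n$ examples, for any $n$ above a threshold of order $\tilde O(K)$, it trains with $\tilde O(K^3/n)$ evaluations and predicts with $\tilde O(K)$. Taking $n\approx K^{3/2}$ gives total cost $\tilde O(K^{3/2})$, or $\tilde O(1)$ evaluations per training example. The class frequencies may be arbitrary.

- We prove a matching unconditional lower bound for all learners. For each $\alpha\in(0,1)$ and large $K$, a learner with $n\le K^2$ examples and $K^3/n$ evaluations has error at least $\varepsilon_0(\alpha)>0$ on some distribution with $B=K^\alpha$.

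In Sec. 2, we define the cost model and review the cost of PA learning. In Sec. 3, we derive the algorithm, and in Sec. 4 we bound its error and cost. Sec. 5 contains the lower bounds. We discuss related work in Sec. 6 and conclude in Sec. 7.

## 2 Cost of Passive-Aggressive Multiclass Learning

Inputs $\mathbf x$ lie in the unit ball of a Hilbert space, and labels lie in $Y=\{1,\dots,K\}$. For $B\ge1$, let $\mathcal P(K,B)$ be the set of distributions of $(\mathbf x,y)$ for which there are vectors $\mathbf u_1,\dots,\mathbf u_K$ of norm at most $B$ such that, almost surely,

$$(\mathbf u_y-\mathbf u_c)\cdot\mathbf x\ge1\qquad(\forall c\ne y).\tag{2.1}$$

A learner knows $K$ and $B$ and receives the labels of $n$ i.i.d. examples $(\mathbf x_i,y_i)$. It accesses the inputs only through *kernel evaluations*, also called queries. A query names two inputs and returns their inner product. Queries may be adaptive and randomized.

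After training, an independent test example $(\mathbf x_0,y_0)$ is drawn. The learner makes further queries and predicts $y_0$. Its *error* is the probability of a wrong prediction, over the sample, the test example and its own randomness.

We call the learner *eager* if every query made after training involves $\mathbf x_0$. Any learner that outputs weight vectors as combinations of training inputs is eager. So are the usual kernel forms of one-versus-rest, one-versus-one, label trees and nearest neighbors.

On $\mathcal P(K,B)$, the multiclass perceptron, PA and SPA make at most $2\sum_c\|\mathbf u_c\|^2\le2KB^2$ mistakes [1, 2, 3]. A randomly chosen iterate therefore has error at most $\varepsilon$ when $n\ge2KB^2/\varepsilon$. The perceptron compares each example with at most $2KB^2$ stored inputs, so it trains with $O(K^2B^4/\varepsilon)$ evaluations and predicts with $O(KB^2)$.

The linear cost of a prediction cannot be improved. If $y$ is uniform and $\mathbf x$ is the basis vector $\mathbf e_y$, then $t$ queries identify $y_0$ with probability at most $(t+1)/K$. Our aim is to reduce the training cost while keeping the prediction cost nearly linear.

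## 3 Anchor Class Algorithm

Fix $\varepsilon\in(0,1/2]$ and set

$$L=\lceil\log_2(2K/\varepsilon)\rceil,\quad A=\lceil B^2L/\varepsilon\rceil,\quad J=4B^2/\varepsilon,\quad m=\lfloor\varepsilon n/K\rfloor.$$

We assume $n\ge8KB^2L/\varepsilon^3$. Split the examples of each class, in sample order, into *blocks* of exactly $m$ examples, and discard the remainder. Frequent classes thus own several blocks. The number $M$ of blocks lies between $n/m-K$ and $n/m$. It follows that

$$m\ge\frac{\varepsilon n}{2K}\ge\frac{2A}{\varepsilon},\qquad M\le2^L\le\frac{4K}{\varepsilon}\le8M.\tag{3.2}$$

For a block $a$, we write $\mathbf u_a$ for the vector of its class in Eq. (2.1).

**3.1 Updates against anchors** The basic operation is a *pair step*, which corrects a vector $\mathbf v$ until it separates two blocks $a,b$ of different classes. Put $s_i=1$ on $a$ and $s_i=-1$ on $b$, and start from $\boldsymbol\delta=\mathbf 0$. While some example of the two blocks has $s_i(\mathbf v+\boldsymbol\delta)\cdot\mathbf x_i\le0$, take the one with the smallest index and add $s_i\mathbf x_i$ to $\boldsymbol\delta$. On such an example, this is both the perceptron update and the binary PA-I update with $C=1$.

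Let $\boldsymbol\delta(a,b,\mathbf v)$ be the final correction and $\nu(a,b,\mathbf v)$ the number of updates. Both are zero if $a$ and $b$ have the same class. By construction, $\boldsymbol\delta(b,a,-\mathbf v)=-\boldsymbol\delta(a,b,\mathbf v)$. By Eq. (2.1), each update changes the squared distance to $\mathbf u_a-\mathbf u_b$ by at most $-2+\|\mathbf x_i\|^2\le-1$. Hence the step terminates, and

$$\|\mathbf v+\boldsymbol\delta-(\mathbf u_a-\mathbf u_b)\|^2\le\|\mathbf v-(\mathbf u_a-\mathbf u_b)\|^2-\nu.\tag{3.3}$$

Now draw *anchors* $b_1,b_2,\dots$ independently and uniformly from the blocks. For every block $a$, define its *trajectory* by $\mathbf w_a^0=\mathbf 0$ and

$$\mathbf w_a^r=\mathbf w_a^{r-1}+\tfrac12\,\boldsymbol\delta\big(a,b_r,\mathbf w_a^{r-1}-\mathbf w_{b_r}^{r-1}\big).\tag{3.4}$$

All blocks meet the same anchors, and meeting $a$ does not change the anchor. Once the vectors $\mathbf w_{b_r}^{r-1}$ are stored, the trajectory of $a$ can therefore be computed from $a$ and the anchors alone. Training computes only these stored vectors.

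**3.2 Prediction by tournament** To classify $\mathbf x$, we hold a knockout tournament among the blocks. At each level the number of matches halves, and we double the work spent on each match. For $t=1,\dots,L$, let

$$m_t=\min\{m,2^tA\},\qquad R_t=\lceil2^tA/m\rceil,$$

and draw $\rho_t$ uniformly from $\{0,\dots,R_t-1\}$. Then

$$m_tR_t\ge2^tA,\qquad m(R_t-1)\le2^tA,\qquad m_t=m\ \text{ if }R_t>1.\tag{3.5}$$

The algorithm is listed in Tab. 1. All its random choices are independent.

```
procedure TRAIN
  form the blocks and draw the anchors b_1, ..., b_{R_L - 1}
  foreach r = 1, ..., R_L - 1 do
    compute w_{b_r}^{r-1} by Eq. (3.4) and store it
  end foreach
  draw ρ_1, ..., ρ_L and a random priority order of the blocks
  place the blocks at distinct random leaves of a complete
    binary tree of depth L

procedure MATCH(a, b, t, x)
  if a and b have the same class, return the one of higher priority
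  compute w_a^{ρ_t} and w_b^{ρ_t} by Eq. (3.4), abandoning a
    trajectory as soon as its total number of updates exceeds J
  if one is abandoned, return the other block (either, if both are)
  v := w_a^{ρ_t} - w_b^{ρ_t}
  δ := pair step from v on the first m_t examples of a and of b
  return a if (v + δ)·x > 0, b if it is < 0, and either if it is 0

procedure PREDICT(x)
  foreach t = 1, ..., L and each node at height t do
    play MATCH between the winners of its two subtrees
    (a block with no opponent advances)
  end foreach
  return the class of the winner at the root
```

Table 1: Anchor Class Algorithm

## 4 Bound Analysis

THEOREM 4.1. *Let the distribution belong to $\mathcal P(K,B)$, let $\varepsilon\in(0,1/2]$ and $n\ge8KB^2L/\varepsilon^3$, and put $\Gamma=B^6L^2/\varepsilon^5$. The Anchor Class algorithm has error at most $87\varepsilon$. Its expected number of kernel evaluations is*

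$$O(\Gamma K^3/n)\ \text{ for training},\qquad O(\Gamma K)\ \text{ per prediction}.$$

*The same bounds hold for its other operations, apart from $O(n)$ for setting up the blocks and the tree.*

We first show that the one-sided updates (3.4) obey a mistake bound. Write

$$\nu^r(a,b)=\nu(a,b,\mathbf w_a^r-\mathbf w_b^r),\qquad D_a^r=\sum_{j=1}^r\nu^{j-1}(a,b_j).$$

The vector $\mathbf w_a^r$ is half of a signed sum of $D_a^r$ inputs.

LEMMA 4.1. *Fix the sample. Let $a,b$ be uniform blocks, independent of each other and of the anchors. Then $\sum_{r\ge0}\mathbb E\,\nu^r(a,b)\le4B^2$. In particular, $\mathbb E D_a^r\le4B^2$ for all $r$.*

*Proof.* Let $\mathbf z_a=\mathbf w_a^r-\mathbf u_a$, $\Phi_r=\mathbb E\|\mathbf z_a\|^2$ and $\boldsymbol\delta=\boldsymbol\delta(a,b,\mathbf w_a^r-\mathbf w_b^r)$. By Eq. (3.3),

$$\begin{aligned}&\|\mathbf z_a+\boldsymbol\delta/2\|^2+\|\mathbf z_b-\boldsymbol\delta/2\|^2-\|\mathbf z_a\|^2-\|\mathbf z_b\|^2\\&\qquad=\tfrac12\big(\|\mathbf z_a-\mathbf z_b+\boldsymbol\delta\|^2-\|\mathbf z_a-\mathbf z_b\|^2\big)\le-\tfrac12\nu^r(a,b).\end{aligned}$$

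The first term has expectation $\Phi_{r+1}$, because $b$ is distributed as the next anchor. By the antisymmetry of $\boldsymbol\delta$, so does the second. Thus $\Phi_{r+1}\le\Phi_r-\frac14\mathbb E\,\nu^r(a,b)$. Sum over $r$ and use $\Phi_0\le B^2$. ∎

*Proof of Theorem 4.1.* **Error of one block.** Condition on the training labels. The blocks are then fixed, and the inputs are independent draws from their classes.

For a block $a$, draw a fresh input $\mathbf x$ from its class. The *rivals* of $a$ at level $t$ are the blocks of other classes in the subtree from which its level-$t$ opponent comes. Let $f_a$ be the probability that $a$ could lose on $\mathbf x$ to some rival at some level. We claim that

$$\frac1M\sum_af_a\le21\varepsilon.\tag{4.6}$$

Take $a$ uniformly at random. By Eqs. (3.2) and (3.5), it is an anchor with probability at most $(R_L-1)/M\le4\varepsilon$. By Lemma 4.1 and Markov's inequality, $D_a^{R_L-1}>J$ with probability at most $\varepsilon$. Outside these events, $a$ can lose only if $(\mathbf v+\boldsymbol\delta)\cdot\mathbf x\le0$ for some rival. In bounding this event, we define $\mathbf v$ and $\boldsymbol\delta$ without abandoning any trajectory.

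Fix $t$. Choose $i$ uniformly among the first $m_t$ examples of $a$, and let $S'$ be the sample $S$ with $\mathbf x_i$ replaced by $\mathbf x$. Say that $i$ is *used* if it causes an update in the first $\rho_t$ steps of the trajectory of $a$, or in the final pair step against some level-$t$ rival.

Suppose that $a$ is not an anchor, so that no other trajectory involves its examples. If $i$ is used on neither $S$ nor $S'$, then on both samples these computations make the same updates as they would with example $i$ deleted. For each rival, $\mathbf v+\boldsymbol\delta$ is then the same on $S$ and $S'$, and the stopping rule on $S'$ gives $(\mathbf v+\boldsymbol\delta)\cdot\mathbf x>0$.

The samples $S$ and $S'$ have the same law. A given block is a level-$t$ rival with probability at most $2^{t-1}/(2^L-1)\le2^t/M$. Level $t$ therefore contributes at most

$$2\Pr(i\text{ is used})\le\frac2{m_t}\big(\mathbb E D_a^{\rho_t}+2^t\,\mathbb E\,\nu_t\big),$$

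where $\nu_t$ is the number of updates in the final pair step against a uniform block.

If $R_t>1$, then $m_t=m$, and Lemma 4.1 gives $\mathbb ED_a^{\rho_t}\le4B^2$ and $\mathbb E\,\nu_t\le4B^2/R_t$. If $R_t=1$, then $D_a^{\rho_t}=0$ and $\mathbf v=\mathbf 0$, so $\nu_t\le4B^2$ by Eq. (3.3). In both cases the contribution is at most

$$\frac{8B^2}{m}+\frac{8B^2\,2^t}{m_tR_t}\le\frac{16B^2}{A}\le\frac{16\varepsilon}{L}.$$

Summing over the levels proves Eq. (4.6).

**Error of the tournament.** Let class $c$ have probability $p_c$, with $n_c$ examples and $k_c$ blocks. Call it *covered* if $n_c\ge\max\{m,np_c/2\}$.

The classes with $np_c<2m$ have total probability at most $2\varepsilon$. By Chebyshev's inequality, any other class is uncovered with probability at most $4/(np_c)$. So the test class is uncovered with probability at most $2\varepsilon+4K/n\le3\varepsilon$.

A covered class has $k_c\ge n_c/(2m)\ge Mp_c/4$. Its block of highest priority is uniform among its blocks and never loses to its own class. If this block beats all its rivals, it wins the tournament. Given the training labels, the covered classes thus contribute error at most

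$$\sum_{c\text{ covered}}\frac{p_c}{k_c}\sum_{a\text{ of class }c}f_a\le\frac4M\sum_af_a\le84\varepsilon.$$

**Cost.** Consider a pair step on $2m'$ examples that starts from a combination of $k$ inputs and makes $\nu$ updates. By maintaining the $2m'$ scores, it runs in $O(m'(1+k+\nu))$ evaluations and operations. Step $j$ of the trajectory of $a$ therefore costs $O(m(1+D_a^j+D_{b_j}^{j-1}))$.

Each anchor is independent of the earlier ones, so $\mathbb ED_{b_j}^{j-1}\le4B^2$. The expected cost of training is

$$O\big(B^2m(R_L-1)^2\big)=O\big(B^24^LA^2/m\big)=O(\Gamma K^3/n).$$

In a level-$t$ match, the two trajectories cost $O\big(m\sum_{j<R_t}(J+D_{b_j}^{j-1})\big)$, whichever blocks play. This bound has expectation $O(2^tAJ)$. If neither trajectory is abandoned, then $\|\mathbf v\|\le J$, and Eq. (3.3) bounds the final pair step by $(J+2B)^2$ updates. A match thus costs $O(2^tAJ^2)$ in expectation. There are at most $2^{L-t}$ matches at level $t$, so a prediction costs $O(L2^LAJ^2)=O(\Gamma K)$. ∎

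For inputs given explicitly in $\mathbb R^d$, the running time is at most $d$ times these bounds, up to a constant.

## 5 Lower Bounds

We take $K=2N$ even. In both theorems, $Q$ bounds the expected number of evaluations on every distribution in the stated family.

THEOREM 5.1. *Suppose that an eager learner uses $n$ examples and $Q$ evaluations for training, with $n+Q\le K^2/2000$. Then it has error at least $1/5$ on some distribution in $\mathcal P(K,3)$, however many evaluations it makes at test time.*

THEOREM 5.2. *For every $\alpha\in(0,1)$ there are $\varepsilon_0>0$ and $K_0$ such that the following holds for $K\ge K_0$. Suppose that a learner uses $1\le n\le K^2$ examples, and $Q\le K^3/n$ evaluations for training and one prediction together. Then it has error at least $\varepsilon_0$ on some distribution in $\mathcal P(K,K^\alpha)$.*

In each proof we draw the distribution at random and bound the average error.

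**5.1 Hidden partners** The two constructions have a common form. The coordinates are divided into groups called *sites*. Each input is a unit vector supported on two sites: its *own* site, determined by its label, and its *partner*. We call the two components its own part and its partner part. Given the distribution, the test example, and the labels and own parts of the training examples, the training examples are independent and each partner is uniform on a set of $N$ sites.

As the learner runs, we mark some examples as *open*. The test example is open from the start. A query on two distinct examples is a *hit* if one of them is not open and its partner is a site of the other. After a hit, both examples become open. An example also becomes open once it has appeared in at least $N/4$ queries. If a query is not a hit, its answer does not involve the partner part of any unopened example.

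LEMMA 5.1. *If the expected number of queries is at most $Q$, then the expected number of open training examples is at most $24Q/N$.*

*Proof.* Condition on the information listed above, the learner's randomness, and the history of queries, answers and hits. Let $e$ be an unopened example in the next query, and condition also on all other examples.

No earlier query containing $e$ was a hit. So the history constrains $e$ only by excluding, as its partner, the sites of the examples it was compared with. These are fewer than $N/2$ sites, and the partner is uniform on the rest. It is therefore a site of the other queried example with probability at most $4/N$.

Each query is thus a hit with probability at most $8/N$, and hits open at most $16Q/N$ examples in expectation. The second rule opens at most $8Q/N$. ∎

**5.2 Eager learners**

*Proof of Theorem 5.1.* The sites are the pairs $(l,j)\in\{1,2,3\}\times[N]$, each with one coordinate. Draw a uniform bijection $\pi:Y\to\{1,2\}\times[N]$. An example has a uniform label $y$ and an independent uniform *partner index* $g\in[N]$. If $\pi(y)=(l,j)$, its input is

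$$\mathbf x=(\mathbf e_{(l,j)}+\mathbf e_{(l+1,g)})/\sqrt2.$$

The vectors $\mathbf u_y=\sqrt2\,(3-l)\,\mathbf e_{(l,j)}$ satisfy Eq. (2.1) with $B=3$.

With probability $1/2$, the test input has the form $(\mathbf e_{(1,j)}+\mathbf e_{(2,g)})/\sqrt2$. Condition on this. Then $j$ and $g$ are uniform and independent of $\pi$ and of the training phase. Let $a=\pi^{-1}(1,j)$, the correct label, and let $b=\pi^{-1}(2,g)$.

Define a *twin* outcome by exchanging $\pi(a)$ and $\pi(b)$. We keep the training labels, their partner indices, $\mathbf x_0$ and the learner's randomness. This map preserves probability and changes the correct label to $b$. It changes no training input whose label is outside $\{a,b\}$.

Call an outcome *quiet* if

1. no example opened during training shares a site with $\mathbf x_0$, and
2. no training example labeled $a$ or $b$ has partner index $g$.

By Lemma 5.1, an outcome fails to be quiet with probability at most $(48Q+n)/N^2\le0.096$.

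In a quiet outcome, an example $i$ labeled $a$ or $b$ is not opened during training. Any training query $(i,i')$ with $i'\ne i$ is then not a hit, so the partner of $i$ is not a site of $i'$. The partner of $i'$ is not the own site of $i$ either: otherwise the query would be a hit if $i'$ were unopened, and condition 1 would fail if $i'$ were open. Hence the answer is $1/2$ if $y_i=y_{i'}$ and $0$ otherwise. By condition 2, we also have $\mathbf x_0\cdot\mathbf x_i=1/2$.

If an outcome and its twin are both quiet, an eager learner therefore receives the same answers in both, and it errs in at least one. Its error is at least $\frac12\cdot\frac12(1-0.192)>\frac15$. ∎

**5.3 A hard distribution for all learners** A general learner solves the previous instance with $O(K)$ queries at test time, once it has enough examples. To prevent this, we let the label depend on several stages of secrets, held alternately by the two classes involved. An example will say nothing about one stage until the preceding stage has been decoded.

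For the rest of the proof, fix $\alpha$, let $K\to\infty$, and put

$$h=\lceil16/\alpha\rceil,\qquad\ell=2h+2,\qquad\Delta=\lceil K^{2/h}\rceil,\qquad q=\Delta^5.$$

Let $\omega^*\in\{\pm1\}^\ell$ consist of $h+1$ entries $+1$ followed by $h+1$ entries $-1$. In each of $\omega^*$ and $-\omega^*$, call the first $h$ negative entries *free*. Changing subsets of the free entries to $+1$ gives two subcubes, which are disjoint because they differ in the last entry. Let $G_1$ be the set of vectors obtained with an even number of changes, and $G_0$ the set obtained with an odd number.

For a sequence $\omega=(\omega_1,\dots,\omega_h)$ of vectors in $\{\pm1\}^\ell$, define

$$\kappa_{h+1}=0,\qquad\kappa_j=[\![\,\omega_j\in G_{\kappa_{j+1}}]\!],\qquad\Omega=\{\omega:\kappa_1=1\}.$$

Write $\operatorname{sum}(\omega_j)$ for the sum of the entries of $\omega_j$, and let $\lambda_j=(\ell+1)^{h-j}$ for $0\le j\le h$. Note that $\ell\sum_{i>j}\lambda_i=\lambda_j-1$.

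LEMMA 5.2.

*(a) Every $\omega\in\Omega$ satisfies $\sum_{j=1}^h\lambda_j\operatorname{sum}(\omega_j)\ge1$.*

*(b) Fix $\omega_1,\dots,\omega_{j-1}$ and fewer than $h$ entries of $\omega_j$. The average of $[\![\omega\in\Omega]\!]$ over the other entries of $\omega_j$ does not depend on $\omega_{j+1},\dots,\omega_h$.*

*(c) Call $\omega$ tied if $\omega_j\in\{\omega^*,-\omega^*\}$ for all $j<h$ and $\omega_h\in G_0$. Every tied sequence belongs to $\Omega$.*

*Proof.* (a) Let $j\ge1$ be the first index with $\kappa_{j+1}=0$. For $i<j$ we have $\omega_i\in G_1$, so $\operatorname{sum}(\omega_i)\ge0$. Also $\omega_j\in G_0$, so $\operatorname{sum}(\omega_j)\ge2$. The total is at least $2\lambda_j-(\lambda_j-1)\ge1$.

(b) Each subcube has a free entry that is not fixed, and flipping it exchanges $G_0$ and $G_1$ within that subcube. So the proportion of completions with $\kappa_j=1$ is the same for both values of $\kappa_{j+1}$. Finally, $\kappa_1$ is a function of $\omega_1,\dots,\omega_{j-1}$ and $\kappa_j$.

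(c) This follows from $\pm\omega^*\in G_1$. ∎

We now define the distribution. The sites are the classes, divided into $N$ left and $N$ right classes. There are $h$ *stages*. A *slot* is a pair $(v,j)$ in which $v$ is a left class and $j$ an odd stage, or $v$ is a right class and $j$ an even stage.

Each slot has $\ell$ rows of $q$ *positions*. Its *secret* specifies, for each row $k$, one *live* position $p_k$ and a table $\theta_k:[q^2]\to\{\pm1\}$. All these choices are independent and uniform. Class $v$ has a coordinate $\mathbf e_v$, and a coordinate $\mathbf e_{v,j,p,g}$ for each of its slots, each position $p$ and each *address* $g\in[q^2]$.

Given the secrets, an example is generated as follows.

1. Draw a left class $a$, a right class $b$, a sign $\sigma$ and a sequence $\omega\in\Omega$, independently and uniformly. The label is $a$ if $\sigma=1$ and $b$ otherwise. Put $v_j=a$ for odd $j$ and $v_j=b$ for even $j$. The example's stage-$j$ slot is $(v_j,j)$.

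2. For each stage $j$ and position $p$, draw a uniform address $g_{j,p}$. If $p$ is the live position of row $k$ in $(v_j,j)$, use that row's table to set
$$\xi_{j,p}=\sigma\,\omega_{j,k}\,\theta_k(g_{j,p}).\tag{5.7}$$
Otherwise let $\xi_{j,p}$ be an independent uniform sign.

3. With $Z=\sqrt{2+h\ell q}$, set
$$\mathbf x=Z^{-1}\Big(\mathbf e_a+\mathbf e_b+\sum_{j,p}\xi_{j,p}\,\mathbf e_{v_j,j,p,g_{j,p}}\Big).$$

To check separability, take

$$\mathbf u_v=Z\Big(\lambda_0\mathbf e_v\pm\sum_{j,k,g}\lambda_j\,\theta_k(g)\,\mathbf e_{v,j,p_k,g}\Big).$$

Here $j$ ranges over the stages of $v$, the pair $(p_k,\theta_k)$ comes from the secret of $(v,j)$, and the sign is $+$ for left classes and $-$ for right classes. Classes $a$ and $b$ have scores at least $1$, and all other classes have score $0$. Moreover,

$$(\mathbf u_a-\mathbf u_b)\cdot\mathbf x=\sigma\sum_{j=1}^h\lambda_j\operatorname{sum}(\omega_j).$$

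So Eq. (2.1) holds by Lemma 5.2(a). Since $\|\mathbf u_v\|=O(q^{3/2})=O(K^{15/h})$, the distribution belongs to $\mathcal P(K,K^\alpha)$ for large $K$. Given the secrets and the label, the own part is independent of the identity of the partner, so Lemma 5.1 applies.

**5.4 Proof of Theorem 5.2** We replace the learner by a better informed player.

**The game.** The *public data* are the two classes and all addresses of each of the $n+1$ examples, together with the training labels. The player sees the public data, the signs $\xi$ in the own part of every training example, and all signs $\xi$ of the test example. It may adaptively open up to

$$H=\lceil(K^2/n)\log K\rceil$$

training examples to see their remaining signs. It then predicts the test label.

The player can simulate the learner by opening examples according to Sec. 5.1. By Lemma 5.1, the simulation needs more than $H$ openings with probability at most $24Q/(NH)=o(1)$. It suffices to prove a constant lower bound on the error of a deterministic player.

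View each example as an edge between its two classes. With probability $1-o(1)$, the public data have the following two properties.

(P1) In each stage, any two examples have equal addresses at fewer than $h$ positions.

(P2) Every set of $k\le2H+2$ classes spans at most $\Delta k$ edges.

Indeed, (P1) fails with probability at most $h(n+1)^2(\ell/q)^h=O(K^{-6})$. For (P2), an edge lies within a given set of $k$ classes with probability at most $k^2/K^2$. So (P2) fails with probability at most

$$\sum_{k=1}^{2H+2}K^k\binom{n+1}{\Delta k}\Big(\frac{k^2}{K^2}\Big)^{\Delta k}\le\sum_{k=1}^{2H+2}\Big[K\Big(\frac{e(n+1)k}{\Delta K^2}\Big)^{\Delta}\Big]^k=o(1),$$

because $(n+1)k/K^2=O(\log K)$. Fix public data with both properties.

**Exposed slots.** The following notions depend only on the public data and the set of open examples, which includes the test example.

- Every stage-1 slot is *exposed*.
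- For $j\ge2$, an open example is *active* in its stage-$j$ slot if its stage-$(j-1)$ slot is exposed.
- A slot of stage $j\ge2$ is *exposed* if more than $2\Delta^2$ examples are active in it.
- A position of a slot is *probed* if two examples active in that slot have the same address there.

These properties persist as more examples are opened. By (P1), an unexposed slot has at most $F=4h\Delta^4$ probed positions.

Let $X_j$ be the set of endpoints of open examples that have an exposed stage-$j$ slot. For $j\ge2$, each class in $X_j$ is joined to $X_{j-1}$ by more than $2\Delta^2$ edges, and these two sets lie on opposite sides. By (P2),

$$2\Delta^2|X_j|\le\Delta(|X_j|+|X_{j-1}|).$$

Thus $|X_j|\le|X_{j-1}|/\Delta$, and $|X_{h-1}|\le K/\Delta^{h-2}<1$. No slot of stage $h-1$ is ever exposed.

**Extra information.** At the start, we give the player the stage-1 secrets. Whenever it chooses an example to open, we update the notions above and proceed in two steps.

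1. For each newly probed position in an unexposed slot, we disclose whether it is live. If some unexposed slot now has at least $h$ probed live positions, the game is *broken* and stops.

2. Otherwise, we disclose the example's signs, the secrets of all exposed slots, and the table of every row whose live position is probed.

Consider a transcript $\tau$ of an unbroken game after any number of complete openings. For an open example $e$, let $j(e)\le h-1$ be its first stage with an unexposed slot. Define the *known entries* of an example's sequence $\omega$ as follows.

- For an open example, they are all entries of the stages before $j(e)$, and the entries of stage $j(e)$ whose live position is probed.
- For an unopened example with a left label, they are the entries of stage 1.
- For an unopened example with a right label, there are none.

Given $\sigma$, Eq. (5.7) determines the known entries from $\tau$. Let $\phi_e(\sigma)$ be the probability that a uniform element of $\Omega$ has these entries. Write $\sigma_e$ for the sign of example $e$, with $e=0$ for the test example, and $\Lambda$ for the collection of all live positions.

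LEMMA 5.3. *For every $\Lambda$ compatible with the disclosures in $\tau$, and either value of $\sigma_0$,*

$$\Pr(\tau\mid\Lambda,\sigma_0)=c_\tau\prod_{e=0}^n\phi_e(\sigma_e),$$

*where $c_\tau$ depends on neither $\Lambda$ nor $\sigma_0$.*

*Proof.* The player is deterministic. Given a compatible $\Lambda$, the transcript therefore occurs exactly when the disclosed tables and the visible signs have their recorded values. The disclosed tables contribute a constant factor.

Given all tables, the examples are independent. The probability of the full sign vector of $e$ is a constant times $[\![\omega(e)\in\Omega]\!]$, where $\omega(e)$ is read from Eq. (5.7).

For an unopened example, we sum over its unseen signs. These include all of stage 2 if its label is left, and all of stage 1 if its label is right. By Lemma 5.2(b), the sum does not depend on the later stages. It is thus a constant multiple of $\phi_e(\sigma_e)$, and it involves no undisclosed table.

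For the open examples, we average over the undisclosed tables one stage at a time, in increasing order. Suppose that on reaching stage $j$, every example with $j(e)<j$ has had its factor replaced by a constant multiple of $\phi_e(\sigma_e)$. The only factors that still involve an unexposed stage-$j$ slot belong to examples with $j(e)=j$. These examples are active in their stage-$j$ slots.

An undisclosed table belongs to a row whose live position is not probed, so the active examples read it at distinct addresses. Averaging over these tables therefore makes the unknown entries of the vectors $\omega_j(e)$ independent and uniform, both within and across examples.

Each factor can thus be averaged separately. Fewer than $h$ entries of $\omega_j(e)$ are held fixed, since the game is unbroken. By Lemma 5.2(b), the result does not depend on the later stages. It equals the average over all unknown entries, which is a constant multiple of $\phi_e(\sigma_e)$. This completes the induction. ∎

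**The game is rarely broken.** By Lemma 5.3, given $\tau$, the live positions are uniform among the compatible choices. The transcript determines the next example to be opened, and hence the newly probed positions. Disclose their status one at a time. Each is live with conditional probability at most $1/(q-F)$, and at most $F$ positions are ever tested in one slot. A union bound over the slots and over sets of $h$ tests shows that the game is broken with probability at most

$$Kh\Big(\frac{F}{q-F}\Big)^h=O(K\Delta^{-h})=O(1/K).$$

**The test label remains uncertain.** Let $\beta>0$ be the fraction of tied sequences in $\Omega$. Both $\beta$ and $|\Omega|$ depend only on $\alpha$. With probability at least $\beta-o(1)$, the game is unbroken and the sequence of the test example is tied.

The known entries of that sequence lie in stages before $h$, and negating those stages gives another tied sequence. By Lemma 5.2(c), the final transcript then has $\phi_0(1)\ge1/|\Omega|$ and $\phi_0(-1)\ge1/|\Omega|$. By Lemma 5.3, the posterior of $\sigma_0$ is proportional to $\phi_0$. On every transcript satisfying these two inequalities, each of the two labels therefore has posterior probability at least $1/(1+|\Omega|)$.

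The learner's error is at least $\beta/(1+|\Omega|)-o(1)$. The theorem follows with $\varepsilon_0=\beta/(2+2|\Omega|)$. ∎

**5.5 Comparison of eager and general learners** Define the *total cost* as the number of examples plus the expected number of evaluations for training and one prediction.

COROLLARY 5.1. *Error $\varepsilon$ on $\mathcal P(K,B)$ can be attained with total cost $K^{3/2}\operatorname{poly}(B,1/\varepsilon,\log K)$. There are no constants $c,C>0$ and function $f$ for which it can always be attained with total cost $K^{3/2-c}B^Cf(\varepsilon)$.*

*Proof.* For the first claim, apply Theorem 4.1 with $\varepsilon/87$, taking $n$ to be the larger of $\lceil K^{3/2}\rceil$ and the required sample size. For the second, choose $\alpha<\min\{1,c/C\}$, $B=K^\alpha$ and $\varepsilon<\varepsilon_0(\alpha)$. For large $K$ we would have $n,Q\le K^{3/2}$, which contradicts Theorem 5.2. ∎

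Setting $Q=sn$ in our bounds gives the number of examples needed when a learner can afford $s$ evaluations per example on average. Tab. 2 summarizes the results.

| | Eager learners | All learners |
|---|---|---|
| Total cost | $K^2$ | $K^{3/2}$ |
| Examples needed with $1\le s\le K$ evaluations per example | $K^2/s$ | $K^{3/2}/\sqrt s$ |

Table 2: Optimal dependence on $K$ for separable data in the kernel model, up to factors polynomial in $B$, $1/\varepsilon$ and $\log K$

The lower bounds also hold when the queries return the Gaussian kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. On our unit inputs it equals $\exp(\mathbf x\cdot\mathbf x'-1)$, so it carries the same information as the inner product. Its feature space represents $\mathbf x\mapsto\mathbf u\cdot\mathbf x$ with norm at most $\sqrt e\,\|\mathbf u\|$, so $B$ changes only by a constant factor.

## 6 Related Work

Negative sampling [6] and stochastic negative mining [7] reduce the number of classes scored per example. Theorem 5.1 shows that in the worst case, and in the kernel model, such methods must pay for this with more examples. Hashing for inner product search [8] and the primal-dual method of Babichev et al. [9] for $\ell_1$-regularized classifiers use explicit coordinates, so our lower bounds do not apply to them.

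Lower bounds on the number of kernel evaluations were proved by Cesa-Bianchi et al. [10] for regularized learning with real-valued predictions, and by Fernández et al. [11] for ridge regression and $k$-means. The latter also use sums of two basis vectors as hard inputs, and Lemma 5.1 is in the same spirit. That more data can reduce running time is known from Shalev-Shwartz and Srebro [12] and, under a hardness assumption, from Daniely et al. [13]. We know of no earlier tight tradeoff between examples and kernel evaluations in the number of classes.

Several of our ingredients are classical. Eq. (3.3) is Novikoff's argument [4], and the replacement argument in Sec. 4 is a form of the leave-one-out bound for the perceptron (see [5]). Tournaments of binary classifiers appear in [14, 15], doubling the effort as candidates are halved in [16], and training at test time in [17]. The potential in Lemma 4.1 resembles the analysis of gossip averaging [18]. The geometric weights in Sec. 5.3 follow Beigel's ODD-MAX-BIT function [19], and the need for successive rounds recalls the lower bounds on non-interactive learning of Daniely and Feldman [20]. The new elements are the anchor trajectories, which let each class be trained separately while retaining a joint mistake bound, and the construction that forces any learner to uncover a dense graph of confusable classes.

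## 7 Conclusion

We determined how the cost of learning from margin-separable data grows with the number of classes in the kernel model. For eager learners, which include SPA, the quadratic cost of scoring all classes cannot be avoided. General learners can attain $nQ=\tilde O(K^3)$ for $n\le K^2$, with predictions that remain nearly linear in $K$. Among learners with polynomial dependence on the inverse margin, the exponents $3$ in this tradeoff and $3/2$ in the total cost are optimal.

The results concern the exponent of $K$. Our algorithm stores the training sample, its factors in $B$ and $1/\varepsilon$ are larger than those of the perceptron, and we have not tested it experimentally. Its saving is in training, so it gains nothing overall once the number of predictions is of order $K$. The general lower bound uses margin $K^{-\alpha}$ and a small error level that depends on $\alpha$. We have not determined the tradeoff for constant margin, for non-separable data, or for learners with access to explicit coordinates.
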